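# MINIMAX RISK OF PARALLEL STRATEGIES FOR THE MULTI-ARMED BANDIT PROBLEM WHEN RESPONSE TIMES DEPEND ON OUTCOMES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Bernoulli multi-armed bandit problem is studied for a fixed number of alternatives and unlimited parallel processing. All $T$ units must be assigned by a deadline $D$. Each outcome arrives after a random time, which may depend on that outcome in an unknown way and whose tail is bounded by a known function $G$. For every $G$, $D$ and $T$, a lower bound for all strategies is proved and is attained up to a constant factor. For $G(t)=e^{-t}$, a risk of order $T^{1/2}$ is attainable if and only if $D\ge\frac12\ln T+\ln\ln T-O(1)$. For the same tail, the minimax risk of $r$-stage strategies is found up to logarithmic factors. The exponent $\alpha_r=2^{r-1}/(2^r-1)$ of Kolnogorov and Melnikova is attainable with $r\ge2$ stages and $D=\beta\ln T$ if and only if $\beta\ge2-5\alpha_r/2$. This threshold is below $3/4$ for every $r$.

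**Keywords:** multi-armed bandit, minimax risk, lower bound, parallel processing, overlapping stages, outcome-dependent delay

## 1. INTRODUCTION

Suppose that $T$ packages are to be sent and that $K\ge2$ transmission methods are available. Method $\ell$ succeeds with an unknown probability $w_\ell$, and the sender wants as many successes as possible. Any number of packages may be in transit at once, but all of them must be dispatched by time $D$.

If every outcome becomes known after exactly one unit of time and $D=r-1$, this is the $r$-stage bandit problem. Kolnogorov and Melnikova (2007) constructed a strategy for it with maximal loss of order $T^{\alpha_r}$ up to a logarithmic factor, where

$$\alpha_r=\frac{2^{r-1}}{2^r-1}.$$

The exponent is unimprovable, both for prescribed stage sizes (Perchet et al., 2016) and for data-dependent ones (Gao et al., 2019). The order $T^{1/2}$ of fully sequential control (Vogel, 1960) takes about $\log_2\ln T$ stages. Kolnogorov and Melnikova motivate the problem by the duration of the process, which they equate with $r$ consecutive processing periods.

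This paper asks how far that relation between risk and duration can be improved when response times are random. A stage can then begin before earlier stages have finished. However, early responses need not be representative. For example, one method may report successes quickly and failures slowly, and another may do the opposite. We assume only that the response time exceeds $t$ with probability at most $G(t)$, and that each response identifies its package.

Earlier work on such delays lets one unit be assigned per time step. Manegueu et al. (2020) use a known polynomial bound on the tail. Lancewicki et al. (2021) allow arbitrary dependence on the outcome and obtain nearly matching bounds, in which an upper quantile of the delay is added to the loss. Han (2026) studies outcome-dependent delays without package identifiers. In the parallel problem, the familiar device of hiding the difference between methods in the slowest responses gives, together with Vogel's bound, a lower bound of order $T^{1/2}+TG(D)$. We show that the risk can exceed this by a power of $T$, and we determine its order for every $G$.

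The matching strategy is specified by a *schedule*. This consists of a number $a\ge2$, starting times $0=t_1\le\dots\le t_r\le D$, and accuracies $1=\varepsilon_1\ge\dots\ge\varepsilon_r>0$.

**Learning Stages:** At time $t_i$, $i<r$, method $\ell$ receives a group of $\tau_{\ell i}$ packages. For $k>i$, let $S_{\ell i}(k)$ count the successes in this group whose response times lie in $(t_k-t_{i+1},\,t_k-t_i]$. This count is known at time $t_k$, when the strategy computes

$$\hat w_{\ell k}=\min\Big\{1,\sum_{i=1}^{k-1}\frac{S_{\ell i}(k)}{\tau_{\ell i}}\Big\},\qquad \hat g_{\ell k}=\max_m\hat w_{mk}-\hat w_{\ell k}.\tag{1}$$

Empty sums are zero. The group sizes are

$$\tau_{\ell k}=\Big\lceil\frac a{\varepsilon_k}\,h_{\ell k}^{-4/3}\Big\rceil,\qquad h_{\ell k}=1+\frac{\hat g_{\ell k}}{\varepsilon_k}.\tag{2}$$

If the packages run out, the procedure stops.

**Final Stage:** At time $t_r$, all remaining packages go to a method with $\hat g_{\ell r}=0$.

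In (1), small old groups estimate the frequency of slow successes, and large recent groups estimate the frequency of fast ones. This idea is familiar from estimation with censored data (Kaplan and Meier, 1958) and from multilevel simulation (Giles, 2008). Rule (2) is a variant of the inverse gap weighting of Abe and Long (1999).

Section 2 states the results and gives examples. Section 3 contains the proofs, and Section 4 discusses their meaning and limits.

## 2. ESTIMATES OF THE MINIMAX RISK AND OF THE NECESSARY DURATION

Let $G$ be a nonincreasing right-continuous function on $[0,\infty)$ with $G(0)=1$ and $G(\infty)=0$. A package given to method $\ell$ at time $s$ produces a pair $(\xi,\eta)\in\{0,1\}\times(0,\infty)$ with law $\theta_\ell$, independently of the other packages. The outcome $\xi$ is observed at time $s+\eta$. Put $w_\ell=\theta_\ell(\xi=1)$ and $g_\ell=\max_mw_m-w_\ell$. For a fixed $0<\Delta W\le1/2$, the set of parameters is

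$$\Theta=\{\theta:\ \theta_\ell(\eta>t)\le G(t),\ |w_\ell-w_m|\le\Delta W\ \text{ for all }t,\ell,m\}.$$

A strategy $\pi$ assigns all $T$ packages during $[0,D]$. It may be randomized, and its decisions at time $t$ may use all responses received up to and including $t$. If method $\ell$ receives $T_\ell$ packages, the loss and the minimax risk are

$$L_T(\pi,\theta)=\sum_{\ell=1}^Kg_\ell\,\mathbf E_{\pi,\theta}T_\ell,\qquad R_T(D)=\inf_\pi\sup_\Theta L_T(\pi,\theta).$$

Write $R_{T,r}(D)$ for the minimax risk among strategies that make assignments at no more than $r$ moments. Both the moments and the group sizes may depend on the data.

Throughout, $c$, $C$ and the constants implied by $\asymp$ are positive and depend only on $K$ and $\Delta W$.

Introduce the quantiles $q_j=\min\{t:G(t)\le2^{-j}\}$, $j\ge1$. For $a\ge2$, put $\varphi_a(t)=1$ for all real $t<q_1$, and

$$\varphi_a(t)=\max\bigg\{G(t),\ \Big(\frac1a\sum_{j=1}^\infty2^{-j}\varphi_a(t-q_j)\Big)^{1/2}\bigg\},\qquad t\ge q_1.\tag{3}$$

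Since $q_1>0$, this defines $\varphi_a$ successively on intervals of length $q_1$. Induction over these intervals shows that $\varphi_a$ is nonincreasing and right-continuous, and that $1/a\le\varphi_a\le1$.

**Theorem 2.1.** For every $G$, $D\ge0$ and $T\ge1$,

$$R_T(D)\asymp\inf_{a\ge2}\max\{a,\ T\varphi_a(D)\}.\tag{4}$$

The lower bound holds even if the response time of every method is known to have tail exactly $G$.

For example, let $G$ be the indicator of $[0,1)$. Then $\varphi_a(n)=a^{-1+2^{-n}}$ for integers $n\ge0$, so $R_T(r-1)\asymp T^{\alpha_r}$. This recovers the exponent of Kolnogorov and Melnikova. Unbounded response times lead to different answers.

**Corollary 2.1.** If $G(t)=e^{-t}$, then

$$R_T(D)\asymp T^{1/2}+Te^{-D}+(T^2De^{-D})^{1/3}.$$

Hence, as $T\to\infty$, $R_T(D)=O(T^{1/2})$ if and only if $D\ge\frac12\ln T+\ln\ln T-O(1)$.

**Corollary 2.2.** If $G(t)=e^{-t^2}$ and $D=(\beta\ln T)^{1/2}$ with fixed $\beta\ge0$, then $R_T(D)=T^{\gamma(\beta)+o(1)}$, where

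$$\gamma(\beta)=\sup_{n\ge0}\frac{2^n-\beta/(3-2^{1-n})}{2^{n+1}-1}.$$

In particular, $\gamma(\beta)=1/2$ if and only if $\beta\ge3/2$.

In the second example, $T^{1/2}+TG(D)$ has order $T^{1/2}$ as soon as $\beta\ge1/2$. The true risk is polynomially larger throughout $1/2\le\beta<3/2$.

The next theorem restricts the duration and the number of stages together.

**Theorem 2.2.** Let $G(t)=e^{-t}$ and $D=\beta\ln T$. For all $T\ge3$, $r\ge1$ and $\beta\ge0$,

$$c\,(\ln T)^{-4}\,T^{\alpha_r(\beta)}\le R_{T,r}(D)\le C\min\{r,\ln T\}\,T^{\alpha_r(\beta)},$$

where

$$\alpha_r(\beta)=\max\bigg\{1-\beta,\ \max_{1\le k\le r}\frac{2^{k-1}+(r-k)(2-\beta)}{2^k-1+3(r-k)}\bigg\}.\tag{5}$$

The term $k=r$ in (5) equals $\alpha_r$. A term with $k<r$ is at most $\alpha_r$ exactly when

$$\beta+3\alpha_r-2\ge\alpha_r\,\frac{1-2^{k-r}}{r-k}.$$

For $r\ge2$, the strongest of these conditions has $k=r-1$, and it implies $1-\beta\le\alpha_r$ because $\alpha_r\le2/3$. Therefore

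$$\alpha_r(\beta)=\alpha_r\quad\Longleftrightarrow\quad\beta\ge\beta_r:=2-\tfrac52\alpha_r.\tag{6}$$

For comparison, suppose that the strategy of Kolnogorov and Melnikova runs through all its stages and waits for every response. Its $i$-th learning stage has size $T^{(2^r-2^{r-i})/(2^r-1)+o(1)}$, and the largest of $n$ exponential response times is asymptotic to $\ln n$. Table 1 compares the resulting duration with (6). Table 2 gives (5) for three and four stages.

Table 1. Starting time of the final stage, in units of $\ln T$

| $r$ | $\alpha_r$ | Waiting for every response | Least possible, $\beta_r$ |
|---|---|---|---|
| 2 | 2/3 | 2/3 | 1/3 |
| 3 | 4/7 | 10/7 | 4/7 |
| 4 | 8/15 | 34/15 | 2/3 |
| $r\to\infty$ | $\to1/2$ | $r-2+o(1)$ | $\to3/4$ |

Table 2. The exponent $\alpha_r(\beta)$

| $r$ | Successive linear pieces | Breakpoints in $\beta$ |
|---|---|---|
| 3 | $1-\beta,\ \ (4-\beta)/6,\ \ 4/7$ | $2/5,\ \ 4/7$ |
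| 4 | $1-\beta,\ \ (6-2\beta)/9,\ \ (6-\beta)/10,\ \ 8/15$ | $3/7,\ \ 6/11,\ \ 2/3$ |

The term $k=1$ in (5) gives

$$\alpha_r(\beta)-\frac12\ge\frac1{6r}-\frac{|2\beta-1|}6.$$

Consequently, at the deadline $D=\frac12\ln T+\ln\ln T$ of Corollary 2.1, a risk of order $T^{1/2}$ requires a number of stages at least of order $\ln T/\ln\ln T$. The usual $\log_2\ln T$ stages do not suffice.

The idea of the proofs is as follows. A strategy with maximal loss $a$ can assign only about $a/\varepsilon$ packages while the means are known to accuracy $\varepsilon$. The slowest fraction $2^{-j}$ of responses is visible only in packages of age at least $q_j$. The variances contributed by these fractions add up, which leads to (3).

The main difficulty is in the lower bound, because the hardest perturbation of the parameter depends on the strategy's random decisions. We follow Stein's (1956) idea of a least favourable direction, but choose a separate direction for every history and absorb it into a single prior distribution.

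## 3. PROOFS

### 3.1 Auxiliary estimates

Call a schedule *admissible* if $\varepsilon_r\ge1/a$, if $\varepsilon_{k+2}\le\varepsilon_k/2$ for $k\le r-2$, and if

$$G(t_k)^2+\frac1a\sum_{i=1}^{k-1}\varepsilon_iG(t_k-t_{i+1})\le5\varepsilon_k^2,\qquad2\le k\le r.\tag{7}$$

**Lemma 3.1.** For an admissible schedule, the strategy (1), (2) has loss at most $C(a+T\varepsilon_r)$ on $\Theta$.

**Proof.** We may run the learning stages with an unlimited supply of packages and give $T$ packages to the final stage, since this can only increase the loss.

We use two standard inequalities for $L^p$ norms, $p\ge2$. A binomial variable $Y$ satisfies $\|Y-\mathbf EY\|_p\le Cp(\sqrt{\mathbf EY}+1)$, by Bernstein's inequality. Martingale differences satisfy $\|\sum d_i\|_p\le(p-1)\|(\sum d_i^2)^{1/2}\|_p$ (Burkholder, 1988), and hence $\|\sum d_i\|_p^2\le p^2\sum\|d_i\|_p^2$.

Fix $\ell$ and $k\ge2$. For $i<k$ put

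$$\mu_i=\theta_\ell(\xi=1,\ t_k-t_{i+1}<\eta\le t_k-t_i),\qquad G_i=G(t_k-t_{i+1}).$$

Then $\mu_i\le G_i$ and $|w_\ell-\sum_{i<k}\mu_i|\le G(t_k)$. Given all pairs $(\xi,\eta)$ from the stages before $i$, the size $\tau_{\ell i}$ is fixed and $S_{\ell i}(k)$ is binomial with parameters $\tau_{\ell i},\mu_i$. Thus $d_i=S_{\ell i}(k)/\tau_{\ell i}-\mu_i$ are martingale differences.

From (2), $h_{\ell i}\le2/\varepsilon_i$ and $1/a\le\varepsilon_k$, we have

$$\Big(\frac{G_i}{\tau_{\ell i}}\Big)^{1/2}+\frac1{\tau_{\ell i}}\le h_{\ell i}^{2/3}\bigg[\Big(\frac{\varepsilon_iG_i}a\Big)^{1/2}+2\varepsilon_i^{1/3}\varepsilon_k\bigg].$$

By admissibility, the squares of the brackets sum to at most $C\varepsilon_k^2$. Apply the binomial inequality conditionally, and then the martingale inequality. The truncation in (1) does not increase the error, so

$$\|\hat w_{\ell k}-w_\ell\|_p\le Cp^2\varepsilon_k\max_{i<k}\|h_{\ell i}\|_p^{2/3}.\tag{8}$$

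Define

$$X_k=\varepsilon_k^{-1}\max_\ell\big(|\hat w_{\ell k}-w_\ell|-g_\ell/2\big)^+.$$

The largest estimate differs from the largest mean by at most $\varepsilon_kX_k$. Therefore

$$|\hat g_{\ell k}-g_\ell|\le g_\ell/2+2\varepsilon_kX_k.\tag{9}$$

We show by induction on $k$ that, for some $B\ge1$ depending only on $K$,

$$\|X_k\|_p\le Bp^6\qquad\text{for all }p\ge2.\tag{10}$$

Clearly $X_1\le1$. For $k\ge2$, fix $\ell$ and put $x=|\hat w_{\ell k}-w_\ell|/\varepsilon_k$ and $y=g_\ell/\varepsilon_k$. By (9) and the induction hypothesis, $\|h_{\ell i}\|_p\le3(Bp^6+y)$ for $i<k$. Hence (8) gives

$$\|x\|_p\le Cp^2(Bp^6+y)^{2/3}\qquad\text{for all }p\ge2.$$

If $y\le Bp^6$, then $\|(x-y/2)^+\|_p\le CB^{2/3}p^6$. If $y>Bp^6$, use $(x-y/2)^+\le4x^3/y^2$ to obtain

$$\|(x-y/2)^+\|_p\le4\|x\|_{3p}^3/y^2\le Cp^6.$$

These constants do not depend on $B$. Summing over $\ell$ gives $\|X_k\|_p\le CKB^{2/3}p^6$, which proves (10) for large enough $B$.

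By (9), $1+y\le h_{\ell k}(2+4X_k)$. Together with (2) and (10), this yields

$$g_\ell\,\mathbf E\tau_{\ell k}\le1+Ca\,y(1+y)^{-4/3},\qquad y=g_\ell/\varepsilon_k.$$

The value of $y$ at least doubles every two stages, and $r\le2+2\log_2a$. So the learning stages lose at most $Ca$ in total. By (9), the method chosen at the final stage has $g_\ell\le4\varepsilon_rX_r$. That stage therefore loses at most $CT\varepsilon_r$. ■

For the lower bounds, fix an arbitrary strategy with maximal loss $R$, and put $\omega=\Delta W/5\le0.1$. The first package is assigned without data. Comparing $w_1=1/2\pm\omega$, with all other means equal to $1/2$, shows that $R\ge\omega/2$.

Fix $a\ge2$, and put $J=\lfloor\log_2a\rfloor$ and $f_j=2^{-j-1}$. To the successive packages of each method, attach independent variables $U$, uniform on $(0,1)$. Set $\eta=\min\{t:G(t)\le U\}$. Then $\eta>t$ exactly when $U<G(t)$, so $\eta$ has tail $G$.

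A package of method 1 has *type* $j$, $1\le j\le J$, if $2^{-j-1}<U\le2^{-j}$. This event has probability $f_j$ and implies $\eta\ge q_j$. Given a vector $x=(x_1,\dots,x_J)$, let packages of type $j$ succeed with probability $1/2+x_j$, and all other packages with probability $1/2$. Then $w_1=1/2+\sum f_jx_j$, and the other means are $1/2$.

Under the prior $\Pi_0$, the coordinates $x_2,\dots,x_J$ are independent and uniform on $[-\omega,\omega]$, and $x_1$ is determined by $\sum f_jx_j=0$. Thus $|x_1|\le\omega$. Let $\mathbf P_0$ and $\mathbf E_0$ refer to the process averaged over $\Pi_0$.

Let $N(t)$ be the total number of packages assigned by time $t$, with $N(t)=0$ for $t<0$. Let $M_j(t)$ count the responses of type $j$ received by time $t$. Define

$$v(t)=\sum_{j=1}^J\frac{f_j^2}{af_j+M_j(t)},\qquad\sigma(t)=\max\{G(t),\sqrt{v(t)}\}.$$

Both functions are nonincreasing, and $0<\sigma\le1$. Let $\psi(s)$ count the packages assigned at times $t$ with $\sigma(t)\ge s$. Then

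$$N(t)\le\psi(s)\qquad\text{whenever }s\le\sigma(t).\tag{11}$$

**Lemma 3.2.** For $0<s\le1$, we have $\mathbf E_0\sqrt{\psi(s)}\le C\sqrt{R/s}$.

**Proof.** First consider the packages assigned while $G(t)\ge s$. Add $\pm\omega$ to the success probability of method 1 on the event $U<s$. This changes $w_1$ by $\pm\omega s$ and affects no response received at those times. The minus sign bounds the expected number of these packages given to method 1 by $R/(\omega s)$. The plus sign gives the same bound for the other methods together. By Jensen's inequality, these packages satisfy the required estimate.

Now consider the packages assigned while $v(t)\ge s^2$. We may assume $s^2\le v(0)$, so that $s\le1/2$. Let $N'$ of them go to method 1 and $N''$ to the other methods.

Define priors $\Pi_\pm$ by taking $x_2,\dots,x_J$ independent and uniform on the intervals

$$|x_j|\le\omega\big(1+(af_j)^{-1/2}\big),$$

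with $x_1$ determined by $\sum f_jx_j=\pm\omega s$. Since $af_J\ge1/2$, we have $|x_j|\le2.5\omega$ for $j\ge2$ and $|x_1|\le4.5\omega$. All these parameters therefore belong to $\Theta$, and

$$\mathbf E_-N'\le\frac R{\omega s},\qquad\mathbf E_+N''\le\frac R{\omega s}.\tag{12}$$

Also $\sum_j(af_j)^{-1/2}<5$. So in the coordinates $x_2,\dots,x_J$, the support of $\Pi_\pm$ has at most $e^5$ times the volume of the support of $\Pi_0$.

Condition on all variables $U$, on the outcomes of the other methods, and on the randomization of the strategy. Their joint law does not depend on $x$. Read the outcomes of method 1 in order of arrival, breaking ties by order of assignment. Stop just before a reading would bring $v$ below $s^2$, or after the decisions at time $D$ if this never happens.

The resulting history $H$ determines $N'$ and $N''$. Let $M_j$ be its number of readings of type $j$, and let $v\ge s^2$ be the corresponding value of the sum defining $v(t)$. The conditional probability $Q(H\mid x)$ is a product with one factor per reading. This factor is $1/2\pm x_j$ for type $j$, and $1/2$ otherwise.

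For this particular history, choose

$$\delta_j=\frac{\omega sf_j}{(af_j+M_j)\,v}.$$

Then

$$\sum_jf_j\delta_j=\omega s,\qquad\sum_j(af_j+M_j)\delta_j^2=\frac{\omega^2s^2}v\le\omega^2.$$

In particular, $|\delta_j|\le\omega(af_j)^{-1/2}$. Thus translation by $\pm\delta$ carries the support of $\Pi_0$ into that of $\Pi_\pm$. Writing $Q_0,Q_\pm$ for the averages of $Q$ over the three priors, we get

$$Q_\pm(H)\ge e^{-5}\int Q(H\mid x\pm\delta)\,\Pi_0(dx).$$

On the support of $\Pi_0$, every factor of $Q$ is at least $0.4$. Hence

$$\frac{Q(H\mid x+\delta)\,Q(H\mid x-\delta)}{Q(H\mid x)^2}\ge1-\frac{\sum_jM_j\delta_j^2}{0.16}\ge\frac{15}{16}.$$

By the Cauchy–Schwarz inequality, every history satisfies

$$Q_0(H)\le e^6\sqrt{Q_+(H)\,Q_-(H)}.$$

Multiply by $\sqrt{N'}$, sum over $H$, and average over the conditioning variables. A second application of Cauchy–Schwarz gives $\mathbf E_0\sqrt{N'}\le e^6\sqrt{\mathbf E_-N'}$. Likewise, $\mathbf E_0\sqrt{N''}\le e^6\sqrt{\mathbf E_+N''}$. The lemma follows from (12) and the subadditivity of the square root. ■

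**Lemma 3.3.** There are random variables $\lambda_j\ge1$ with $\mathbf P_0(\lambda_j>y)\le1/y$, and hence $\mathbf E_0\ln\lambda_j\le1$, such that for all $t\in[0,D]$

$$v(t)\ge\sum_{j=1}^J\frac{f_j}{\lambda_j\,(a+N(t-q_j))}.\tag{13}$$

**Proof.** Let $Y_j(n)$ count how many of the first $n$ variables $U$ of method 1 give type $j$. Put $\lambda_j=\max\{1,\sup_{n\ge1}Y_j(n)/(nf_j)\}$. The ratios form a nonnegative reverse martingale with mean 1, so Doob's maximal inequality gives the tail bound.

A response of type $j$ received by time $t$ comes from a package assigned by time $t-q_j$. Thus $M_j(t)\le\lambda_jf_jN(t-q_j)$, which implies (13). ■

### 3.2 Estimation of the minimax risk

**Proof of Theorem 2.1.** *Lower bound.* Take a strategy with maximal loss $R$. Apply the construction above with $a=\max\{2,R\}\le CR$, and write $\varphi=\varphi_a$. It suffices to prove that $T\varphi(D)\le Ca$. Define

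$$Z(t)=\ln^+\frac{\varphi(t)(a+N(t))}a\quad(t\le D),\qquad V(t)=\ln^+\frac{\varphi(t)}{\sigma(t)}\quad(0\le t\le D).$$

We have $Z(t)=0$ for $t<0$, and $z=\sup_{t\le D}\mathbf E_0Z(t)$ is finite.

Fix $t\in[0,D]$ and put

$$W=\sup_{m=0,1,\dots}e^{-3m/2}\,\frac{\varphi(t)}a\,\psi\big(e^{-m}\varphi(t)\big).$$

Lemma 3.2 gives $\mathbf E_0\sqrt W\le C\sum_me^{-m/4}\le C$. Apply (11) with $s=e^{-m}\varphi(t)$ and $m=\lceil V(t)\rceil$. It gives $Z(t)\le\ln(1+W)+\frac32(V(t)+1)$. Since $\ln(1+W)\le\sqrt W$,

$$\mathbf E_0Z(t)\le\tfrac32\,\mathbf E_0V(t)+C.\tag{14}$$

Next we bound $V(t)$. If $\varphi(t)\le2G(t)$, then $V(t)\le\ln2$. Otherwise $t\ge q_1$, and the maximum in (3) is attained by its second expression. In the sum appearing there, the terms with $j>J$ total at most $2/a$, while the first term is at least $1/(2a)$. Hence

$$\varphi(t)^2\le10\sum_{j=1}^Jb_j,\qquad b_j=\frac{f_j\,\varphi(t-q_j)}a.$$

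By (13), $v(t)\ge\sum_jb_j\,e^{-Z(t-q_j)}/\lambda_j$. Jensen's inequality with the nonrandom weights $\nu_j=b_j/\sum_ib_i$ now gives

$$2V(t)\le\ln10+\sum_{j=1}^J\nu_j\big(Z(t-q_j)+\ln\lambda_j\big).$$

In both cases, $\mathbf E_0V(t)\le z/2+C$. With (14), this gives $z\le\frac34z+C$, so $z$ is bounded by a constant. Since $N(D)=T$, the quantity $Z(D)$ is nonrandom and at least $\ln(T\varphi(D)/a)$. The lower bound follows. Every parameter used in the argument has response-time tail exactly $G$.

*Upper bound.* Fix $a\ge2$ and put $\varepsilon_k=2^{1-k}$. Let $r$ be the largest index with $\varepsilon_r\ge\varphi_a(D)$, and set

$$t_k=\min\{t\ge0:\varphi_a(t)\le\varepsilon_k\},\qquad k\le r.$$

Then $t_1=0$, $t_r\le D$ and $1/a\le\varepsilon_r<2\varphi_a(D)$.

For $k\ge2$ we have $t_k\ge q_1$ and $G(t_k)\le\varepsilon_k$. The definition of the quantiles gives $G(s)\le\sum_{j:q_j>s}2^{-j}$ for $s\ge0$. Moreover, $t_{i+1}>t_k-q_j$ implies $\varepsilon_i<2\varphi_a(t_k-q_j)$. Therefore

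$$\sum_{i<k}\varepsilon_iG(t_k-t_{i+1})\le\sum_j2^{-j}\sum_{i<k:\ t_{i+1}>t_k-q_j}\varepsilon_i\le4\sum_j2^{-j}\varphi_a(t_k-q_j)\le4a\varepsilon_k^2.$$

The schedule is admissible, and Lemma 3.1 completes the proof. ■

### 3.3 Strategies with at most $r$ stages

**Proof of Theorem 2.2.** For a real number $A$, write

$$y=2A-\ln T,\qquad d=D+3A-2\ln T.$$

By (5), the inequality $A\ge\alpha_r(\beta)\ln T$ is equivalent to the system

$$d\ge y,\qquad2^{k-1}y+(r-k)d\ge A\quad(1\le k\le r).\tag{15}$$

*Lower bound.* Take an $r$-stage strategy with maximal loss $R$ and assignment times $t_1\le\dots\le t_r$. If it uses fewer stages, repeat the last time. Nothing is observed before $t_1$, so we may shift the clock and assume $t_1=0$.

Put $a=C_1R\ln^2T\ge2$, where $C_1$ is a large constant. If $a>T$, the bound follows from $\alpha_r(\beta)\le1$. Otherwise, use $\mathbf P_0$ with this $a$. Lemmas 3.2 and 3.3, Markov's inequality and a union bound show that, with probability at least $1/4$,

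$$\psi(e^{-m})\le ae^{m-1}\quad(m=0,\dots,\lceil\ln T\rceil),\qquad\lambda_j\le6\ln T\quad(j\le J).$$

Fix such a trajectory. Then $N(t)\sigma(t)\le a$ for all $t\in[0,D]$. This follows from (11) if $\sigma(t)\ge1/T$, and from $N(t)\le T$ otherwise. Thus $a+N(t)\le2a/\sigma(t)$, and (13) gives

$$\sigma(t)^2\ge\frac{2^{-j}\sigma(t')}{24a\ln T}\qquad\text{if }j\le J\text{ and }N(t-q_j)\le N(t').\tag{16}$$

Taking $j=1$ and $t'=t$ shows that $\sigma(t)\ge1/(48a\ln T)$.

Define $A$ by $e^A=2a(48\ln T)^2$. We claim that

$$\sigma(t_k)^2\ge e^{-A-(t_k-t_{i+1})}\sigma(t_i),\qquad1\le i<k\le r.\tag{17}$$

Let $j$ be the least index with $q_j=j\ln2>t_k-t_{i+1}$. Then $2^{1-j}\ge e^{-(t_k-t_{i+1})}$. Also $N(t_k-q_j)\le N(t_i)$, since no assignments occur between stages. If $j\le J$, then (17) follows from (16). If $j>J$, then $e^{-(t_k-t_{i+1})}\le2/a$, and (17) follows from the lower bound on $\sigma$.

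Put $x_k=A+\ln\sigma(t_k)$. From $\sigma(0)=1$, $\sigma\ge G$, $N(t_r)=T$ and (17), respectively,

$$x_1=A,\qquad x_k\ge A-t_k,\qquad x_r\le y,\qquad x_i\le2x_k+t_k-t_{i+1}\quad(i<k).$$

The middle two relations give $A-D\le y$, which is $d\ge y$. The last relation with $k=i+1$ gives $x_i\le2x_{i+1}$. With $k=r$, it gives

$$x_i\le2y+D-A+x_{i+1}=x_{i+1}+d.$$

Going backwards from $x_r$, apply the doubling bound $k-1$ times and then the additive bound $r-k$ times. This proves (15). Hence $T^{\alpha_r(\beta)}\le e^A\le CR\ln^4T$.

*Upper bound.* Take $A=\alpha_r(\beta)\ln T+1$. Then (15) holds and $d\ge y\ge2$. Let $F(x)=x+\min\{x,d\}$. Its $(r-1)$-th iterate at $y$ equals $2^{k-1}y+(r-k)d$ for some $1\le k\le r$. So there is a least $n\le r$ with $F^{n-1}(y)\ge A$.

If $n=1$, then $T\le e^A$ and any strategy suffices. Otherwise put $x_1=A$, $t_1=0$, and

$$x_k=F^{n-k}(y),\qquad t_k=A-x_k+(d-x_k)^+,\qquad2\le k\le n.$$

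Set $\varepsilon_k=e^{x_k-A}$ and $a=ne^A$. The times increase to $t_n=D$. The numbers $x_k$ decrease, by at least 2 at each step after the first. Thus $\varepsilon_{k+2}\le\varepsilon_k/2$, $\varepsilon_n\ge1/a$ and $n\le C\ln T$.

For $1\le i<k$ we have $G(t_k)\le\varepsilon_k$ and

$$x_i+t_{i+1}\le F(x_{i+1})+t_{i+1}=A+d\le t_k+2x_k.$$

Hence $\varepsilon_iG(t_k-t_{i+1})\le e^A\varepsilon_k^2$, and (7) holds. Since $T\varepsilon_n=e^A$, Lemma 3.1 bounds the loss by $Cne^A$. ■

### 3.4 Evaluation for particular tails

**Proof of Corollary 2.1.** Here $q_j=j\ln2$. We show that, for $t\ge0$,

$$\varphi_a(t)\asymp E(t):=\frac1a+e^{-t}+\Big(\frac{te^{-t}}a\Big)^{1/2}.$$

For $t<\ln2$ this is clear, and $\varphi_a(t)\le2E(t)$. Let $t\ge\ln2$. The sum in (3) contains $\lfloor t/\ln2\rfloor$ terms with $q_j\le t$, and each is at least $e^{-t}$. Together with $\varphi_a(t)\ge\max\{1/a,e^{-t}\}$, this gives the lower estimate.

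For the upper estimate, assume $\varphi_a\le2E$ on $[0,t-\ln2]$. The terms with $q_j>t$ total at most $2e^{-t}$, so

$$\frac1a\sum_j2^{-j}\varphi_a(t-q_j)\le\frac2a\bigg[\frac1a+\frac32te^{-t}+\frac52\Big(\frac{te^{-t}}a\Big)^{1/2}+e^{-t}\bigg]\le4E(t)^2.$$

Thus $\varphi_a\le2E$ by induction. Balancing $a$ against each of the three terms of $TE(D)$ in (4) gives the stated order. This order is $O(T^{1/2})$ exactly when $(1+D)e^{-D}=O(T^{-1/2})$, which is the stated condition on $D$. ■

**Proof of Corollary 2.2.** Put $u=a\varphi_a$, $c_n=3-2^{1-n}$, and

$$\Phi_\kappa(t)=\sup_{n\ge0}2^{-n}(\ln a-\kappa t^2/c_n).$$

For $0<\kappa<1$, let $B_\kappa=\sum_{j\ge1}2^{-(1-\kappa)j}\ge1$. We claim that

$$\tfrac12e^{\Phi_1(t)}\le u(t)\le2B_\kappa e^{\Phi_\kappa(t)},\qquad t\ge0.\tag{18}$$

Both inequalities use the following identity, which holds because $c_{n+1}=c_n+2^{-n}$:

$$\min_{0\le s\le t}\Big\{s^2+\frac{2^{-n}(t-s)^2}{c_n}\Big\}=\frac{2^{-n}t^2}{c_{n+1}}.\tag{19}$$

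First, $u(t)\ge ae^{-t^2}$. Also $u(t)^2\ge\frac12e^{-s^2}u(t-s)$ for $0\le s\le t$. This is trivial for $t<q_1$. For $t\ge q_1$, it follows by keeping in (3) only the first term with $q_j>s$. Induction on $n$ and (19) now give the left inequality in (18).

The right inequality holds for $t<q_1$, since then $t^2<\ln2$. For $t\ge q_1$, identity (19) gives

$$\Phi_\kappa\big((t-q_j)^+\big)-\kappa q_j^2\le2\Phi_\kappa(t).$$

Since $q_j^2=j\ln2$, induction over intervals of length $q_1$ yields $\sum_j2^{-j}u(t-q_j)\le2B_\kappa^2e^{2\Phi_\kappa(t)}$. Together with $aG(t)\le e^{\Phi_\kappa(t)}$, this proves (18).

The function $Te^{\Phi_\kappa(D)}/a$ is nonincreasing in $a$. It is at most $a$ exactly when $a\ge T^{\gamma(\kappa\beta)}$. So (4) and (18) give

$$cT^{\gamma(\beta)}\le R_T(D)\le CB_\kappa T^{\gamma(\kappa\beta)}.$$

Since $\gamma$ is continuous, it remains to let $T\to\infty$ and then $\kappa\to1$. ■

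## 4. CONCLUSION

In the medical example of Kolnogorov and Melnikova, the packages are patients and the response time is the length of a course of treatment. It is natural for that length to be related to the result of the treatment. Theorem 2.1 shows, up to a constant factor, how many successes any design must lose in the worst case if every course has to start by a given date.

With an exponential tail, the duration need not grow in proportion to the number of stages. For every $r$, overlapping stages attain the exponent $\alpha_r$, and the last stage starts before time $\frac34\ln T$. Formula (6) gives the limit of this improvement. Near the deadline $\frac12\ln T$, the order $T^{1/2}$ requires far more stages than in the classical problem.

The results assume that $G$ is known and that responses can be matched to patients. The lower bounds rely on unknown dependence between outcome and response time, so they need not hold if the two are known to be independent. The dependence of the constants on $K$ has not been optimized, and the logarithmic gap in Theorem 2.2 remains open.
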